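# When No Audit Beats a Coin Flip: Sharp Limits on Testing Personalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Before a model is allowed to use personal attributes, one would like evidence that every demographic group gains from them. Cornelis, Bernárdez, Jeong and Miolane proved a lower bound on the probability of error of any test of this claim. We strengthen their bound and give matching upper bounds. For bounded benefits, including classification, we find exactly the group sizes at which the minimax error equals 1/2. With $d$ equal groups and target gain $\epsilon$, this happens up to about $\pi^{-2}\log(16d)\log(8/\epsilon)$ individuals per group. For larger groups with Gaussian or bounded benefits, the earlier bound leaves a polynomial gap to 1/2. Over a wide range of the per-group signal-to-noise ratio $\delta$, we show that the true gap is $\exp(-\Theta((\log^4 d/\delta^2)^{1/3}))$. Finally, for every dominated family of benefit distributions and all group sizes, we determine the minimax error within a factor $e/(e-1)$. This yields sample sizes with sharp constants.

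## 1 Introduction

A patient who discloses age or race to a predictive model has reason to ask for something in return, such as a more accurate prediction or a more faithful explanation. Monteiro Paes et al. (2022) turned this request into a hypothesis test: does every group gain at least $\epsilon$, or does some group gain nothing? Cornelis et al. (2026, Theorem 5.1) bounded the error of this test from below, for general benefit distributions and unequal group sizes.

That bound can show that an audit is unreliable, but it cannot show that one is reliable. It also becomes vacuous as soon as one group is large, although the difficulty comes from the small groups. Its proof changes a single group and holds the others fixed. The hypotheses allow the other groups to move as well, and we show that they can conceal the group that gains nothing, sometimes perfectly.

We therefore ask: *what is the smallest error that an audit of personalization can achieve?*

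**Contributions.** We treat three regimes, in order of increasing sample size.

1. For bounded benefits and arbitrary group sizes, we give a necessary and sufficient condition for the minimax error to be exactly $1/2$ (Theorem 4.1).
2. We prove a lower bound that approaches $1/2$ much faster than the earlier one (Theorem 4.3). For equal groups we find the true gap to $1/2$, up to constants in the exponent (Theorem 4.4).
3. For general benefit distributions, we give upper and lower bounds that differ by a factor of at most $e/(e-1)$, together with a bound that is never weaker than the earlier one (Theorem 4.5). Sharp sample sizes follow (Corollary 4.6).

The results apply to any per-individual cost, so they cover both prediction and explanation.

## 2 Related Work

**Auditing personalization.** Monteiro Paes et al. (2022) treat binary costs and equal groups, and Cornelis et al. (2026) remove both restrictions. To our knowledge the latter bound is the best available for this test, and no matching upper bound was known. Monteiro Paes et al. (2023) study tests of multi-group fairness. Li and Brunskill (2026) test whether personalized interventions help on average, which is a different hypothesis.

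**Testing many means.** The threshold $\sqrt{2\log d}$ for detecting one shifted Gaussian coordinate is classical (Ingster and Suslina, 2003). Chhor et al. (2022) give rates for unequal variances, and Kotekal et al. (2024) give rates and asymptotic constants for counts. In those problems one hypothesis is a single distribution, whereas both of ours are composite. The rule of testing each group separately is the intersection–union test (Lehmann, 1952; Berger, 1982), which can be improved upon (Berger, 1989). Theorem 4.5 combines it with the minimax duality of Le Cam and Kraft (Kraft, 1955) and an inequality familiar from randomized rounding (Goemans and Williamson, 1994).

**Link to polynomial methods.** Priors with matching moments are a standard source of lower bounds (Lepski et al., 1999). Our Chebyshev priors are close to those of Wu and Yang (2019). Our tests borrow two constructions from complexity theory: sums of Chebyshev polynomials (Klivans and Servedio, 2004), and sums of rational functions with cleared denominators (Beigel et al., 1995, building on Newman, 1964).

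The closest mathematical precedent is Sherstov (2013). He proved that the second construction has optimal degree, up to a constant factor, for a conjunction of two functions. For two groups, his results can be used to obtain the order $\log(1/\epsilon)$ in Corollary 4.2, and hence the upper bound in Theorem 4.4(ii). Theorem 4.1 is exact, for any number of groups of any sizes, and has a different proof.

## 3 Background: The Minimax Error of an Audit

Fix a generic model $h_0$, a personalized model $h_p$ and a cost. The *individual benefit* $B$ is the cost of $h_0$ minus the cost of $h_p$ on one individual. There are $d\ge2$ groups; $k$ binary attributes give $d=2^k$. Group $j$ supplies $m_j\ge1$ independent benefits from an unknown law in a family $\mathcal M_j$, with mean $\mu_j$. Groups are independent. For $\epsilon>0$, the hypotheses are

$$H_0:\ \min_j\mu_j\le0,\qquad H_1:\ \min_j\mu_j\ge\epsilon .$$

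**Definition 3.1 (Error and advantage).** A test $\Psi$ maps the data to a probability of rejecting $H_0$. The *minimax error* and the *advantage* over guessing are

$$P_e^*=\inf_\Psi\tfrac12\Big(\sup_{H_0}\mathbb E\Psi+\sup_{H_1}\mathbb E(1-\Psi)\Big),\qquad A=1-2P_e^* .$$

Adding mixtures to the hypotheses, as Cornelis et al. do, does not change the suprema. Our lower bounds on $P_e^*$ also cover deterministic tests.

**Benefit models.** We use three specific families.

- In the *bounded model*, $\epsilon<1$, and $\mathcal M_j$ is any family of laws on $[-1,1]$ that contains all laws on $\{-1,1\}$. The categorical benefits $B\in\{-1,0,1\}$ of classification are an example. We set $\sigma_j=1$.
- In the *Gaussian model*, $B\sim N(\mu_j,\sigma_j^2)$ with $\sigma_j$ known.
- In the *Laplace model*, $B$ has location $\mu_j$ and known scale $\sigma_j$.

The signal-to-noise ratio of group $j$ is $\delta_j=\epsilon\sqrt{m_j}/\sigma_j$. Logarithms are natural.

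**The earlier bound.** Choose laws $P_j\ll Q_j$ for the whole sample of group $j$, with $\mu_j=0$ and $\mu_j=\epsilon$ respectively. Put $L_j=dP_j/dQ_j$ and $\chi_j^2=\mathbb E_{Q_j}(L_j-1)^2$. Written for the hypotheses above, the bound of Cornelis et al. is

$$A\le\frac1{2d}\Big(\sum_{j=1}^d\chi_j^2\Big)^{1/2}.\tag{1}$$

In the Gaussian model, $\chi_j^2=e^{\delta_j^2}-1$.

## 4 Testing Personalization: Matching Bounds on the Error

### 4.1 When Testing Is Impossible

Bound (1) always leaves room for a positive advantage. Our first result says exactly when there is none. For $0<z<1$ let

$$K(z)=\int_0^{\pi/2}\frac{dt}{\sqrt{1-z\sin^2t}},\qquad \rho(z)=\frac{K(1-z)}{K(z)} .$$

The function $\rho$ is a decreasing bijection from $(0,1)$ onto $(0,\infty)$. It satisfies $\rho(1-z)=1/\rho(z)$, and $\pi\rho(z)=\log(16/z)+O(z)$ as $z\to0$ (Akhiezer, 1990). Define

$$z_1=\frac{1-\epsilon}{1+\epsilon},\qquad z_m=\rho^{-1}\big(m\,\rho(z_1)\big).$$

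**Theorem 4.1.** *In the bounded model, for all group sizes,*

$$P_e^*=\frac12\quad\Longleftrightarrow\quad\sum_{j=1}^d z_{m_j}\ge1 .$$

The proof is in Appendix B. When the sum is at least one, it constructs mixtures over $H_0$ and $H_1$ that give the data the same distribution. Applying $\rho$ to the inequality $z_m\ge1/d$ gives the case of equal groups.

**Corollary 4.2.** *If every group has $m$ individuals, then $P_e^*=1/2$ if and only if*

$$m\le\rho\Big(\frac1d\Big)\,\rho\Big(\frac{2\epsilon}{1+\epsilon}\Big).$$

*For $\epsilon\le1/2$, the right side is $\pi^{-2}\big(\log(16d)+O(1/d)\big)\big(\log(8/\epsilon)+O(\epsilon)\big)$.*

**Example.** Let $\epsilon=0.01$, so that $\rho(2\epsilon/(1+\epsilon))\approx2.13$. Since $\rho(1/2)=1$, we have $z_2>1/2$. Two groups of two individuals each therefore force $P_e^*=1/2$, however large the other groups are. If there are two further groups of $10^5$ individuals, (1) gives no information.

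### 4.2 When Testing Is Nearly Impossible

Beyond this threshold the advantage is positive, but it can remain far below (1).

**Theorem 4.3.** *Consider the Gaussian model, or the bounded model with $\epsilon\le1/8$. For every nonempty set $J$ of groups and every integer $n\ge64\max_{j\in J}\delta_j^2$,*

$$A\le\prod_{j\in J}\tanh^2\big(3n^{3/4}\delta_j^{1/2}\big)+|J|\,2^{-n}.$$

The proof is in Appendix C. Each small group contributes a factor below one, and large groups can be left out of $J$. For equal groups we can identify the true decay.

**Theorem 4.4.** *In the setting of Theorem 4.3, suppose $m_j=m$ and $\delta_j=\delta$ for all $j$. There is a universal $c>0$ such that the following hold.*

*(i) If $1/d\le\delta^2\le1.9\log d$, then*

$$\frac1{10}e^{-23\Gamma}\le A\le2e^{-c\Gamma},\qquad\text{where }\ \Gamma=\Big(\frac{\log^4d}{\delta^2}\Big)^{1/3}.$$

*(ii) For each $d$ there is a constant $C_d$ such that, for all sufficiently small $\delta$,*

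$$e^{-C_d\log^2(1/\delta)}\le A\le e^{-c\log^2(1/\delta)} .$$

*In the bounded model, the lower bound on $A$ assumes $m\ge7\log d/\sqrt\epsilon$ in (i), and $m\ge C_d\log(1/\delta)$ in (ii).*

The proof is in Appendix D. Theorem 4.1 shows that some condition on $m$ is needed in the bounded model.

The condition $\delta^2\ge1/d$ says that the pooled dataset has signal-to-noise ratio at least one. At that end of the range, (1) gives $A=O(1/d)$, while the truth is $\exp(-\Theta(d^{1/3}\log^{4/3}d))$. At the other end, the Gaussian form of (1) is vacuous once $\delta^2\ge\log(1+4d)$. In (ii), bound (1) gives $A=O(\delta)$, while the truth is smaller than every power of $\delta$.

### 4.3 When Testing Is Reliable

We now allow general benefit distributions. Assume that each $\mathcal M_j$ is dominated by a $\sigma$-finite measure and contains laws with $\mu_j\le0$ and with $\mu_j\ge\epsilon$. Consider level-$\alpha$ tests of $\mu_j\le0$ against $\mu_j\ge\epsilon$ that use group $j$ alone, and let $\beta_j(\alpha)$ be the infimum of their worst-case Type II errors. Put

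$$\Lambda=\inf_{0\le\alpha\le1}\Big(\alpha+\sum_{j=1}^d\beta_j(\alpha)\Big)\in[0,1].$$

**Theorem 4.5.** *For all such families and all group sizes,*

$$\frac12\Big(1-\Big(1-\frac\Lambda d\Big)^d\Big)\le P_e^*\le\frac\Lambda2 .\tag{2}$$

*For every $d\ge2$ and every value of $\Lambda$ in $(0,1)$, each inequality is an equality for some families. Moreover, in the notation of (1),*

$$A\le\frac12\Big(\sum_{j=1}^d\frac1{\chi_j^2}\Big)^{-1/2},\tag{3}$$

*and (3) is never weaker than (1).*

The proof is in Appendix E. The left side of (2) is at least $(1-e^{-\Lambda})/2$. The two sides therefore differ by a factor of at most $e/(e-1)$, and their ratio tends to one as the error tends to zero. In the Gaussian model, the Neyman–Pearson lemma gives

$$\Lambda=\inf_{t\in\mathbb R}\Big(\Phi(-t)+\sum_j\Phi(t-\delta_j)\Big),\tag{4}$$

where $\Phi$ is the standard normal distribution function. The corresponding test rejects $H_0$ when every group's sample mean exceeds $t\sigma_j/\sqrt{m_j}$.

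**Planning an audit.** Theorem 4.5 tells a practitioner how many individuals to recruit.

**Corollary 4.6.** *Consider the bounded, Gaussian or Laplace model with equal group sizes and $\sigma_j=\sigma$. For $0<v\le1/4$, let $m^*$ be the least group size with $P_e^*\le v$. As $\epsilon/\sigma\to0$ and $d/v\to\infty$,*

$$m^*=(1+o(1))\,\frac{2\sigma^2}{\epsilon^2}\Big(\sqrt{\log(d/v)}+\sqrt{\log(1/v)}\Big)^2 .$$

The proof is in Appendix F. The necessary Gaussian size in Cornelis et al. is $(\sigma/\epsilon)^2\log(1+4d(1-2v)^2)$. For fixed $v$ and large $d$ this is half the true value, as the classical detection threshold suggests. It also stays bounded as $v\to0$. Their Laplace size, which uses a further upper estimate of $\chi_j^2$, grows like $\sigma/\epsilon$, whereas the true order is $\sigma^2/\epsilon^2$.

## 5 Case Study: The MIMIC-III Group Sizes

The regression audit of Cornelis et al. has four groups, of sizes 8379, 1197, 3044 and 717. We evaluate the bounds for these sizes under Gaussian benefits with a common $\sigma$. This is a numerical illustration and uses no patient data.

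| $\epsilon/\sigma$ | Lower bound on $P_e^*$ from (1) | Lower bound from (2), (3) | Upper bound from (2) | Best $t$ in (4) |
|---|---|---|---|---|
| 0.02 | 0.152 | 0.389 | 0.484 | −1.15 |
| 0.05 | vacuous | 0.243 | 0.308 | 0.28 |
| 0.10 | vacuous | 0.090 | 0.098 | 1.26 |
| 0.15 | vacuous | 0.022 | 0.023 | 2.00 |

**Insight: a vacuous bound can hide a large error.** At $\epsilon=0.05\sigma$, bound (1) reports no obstacle, yet every test has worst-case error above 24%.

**Insight: reliability can be certified.** At $\epsilon=0.15\sigma$, an explicit test has error at most 2.3%, and no test goes below 2.2%.

## Concluding Remarks

As groups grow, an audit of bounded benefits passes through three stages. It first has no advantage over guessing, then a very small one, and finally becomes reliable. We have located the first transition exactly and the second with its sharp constant.

**Limitations & Future Work.** Theorem 4.4 assumes equal groups and leaves the constants in the exponents open. We have no bounds that match uniformly in $d$ when $\delta^2<1/d$, nor for bounded benefits when $m$ lies between the threshold of Corollary 4.2 and the sizes required in Theorem 4.4. The tests behind Theorems 4.1 and 4.4 are randomized and serve to prove sharpness. The test intended for practice is that of Theorem 4.5.

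## Appendix A: Tools Shared by the Proofs

By definition, $A=\sup_\Psi\big(\inf_{H_1}\mathbb E\Psi-\sup_{H_0}\mathbb E\Psi\big)\ge0$.

**Reduction to signs.** In the bounded model, replace each $B$ by an independent random sign with conditional mean $B$. This preserves all group means, so a test for sign-valued benefits gives a test for the full model with the same errors. Sign-valued benefits also form a submodel. The two minimax errors are therefore equal, and we assume from now on that bounded benefits are signs.

**Lemma A.1.** *Let $\Pi_1$ be a prior on $H_1$, and let $\Pi_0$ be any prior on the model. Let $Q$ and $P$ be the respective mixture laws of the data. Then $A\le\mathrm{TV}(P,Q)+\Pi_0(H_0^c)$.*

*Proof.* For every test,

$$\inf_{H_1}\mathbb E\Psi\le\mathbb E_Q\Psi\le\mathbb E_P\Psi+\mathrm{TV}(P,Q)\le\sup_{H_0}\mathbb E\Psi+\Pi_0(H_0^c)+\mathrm{TV}(P,Q).\qquad\square$$

In particular, for a probability vector $w$, take

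$$Q=\bigotimes_jQ_j,\qquad P=\sum_jw_j\,P_j\otimes\bigotimes_{i\ne j}Q_i .\tag{5}$$

With $P_j,Q_j,L_j$ as in Section 3, this gives

$$A\le\tfrac12\,\mathbb E_Q\Big|\sum_jw_j(L_j-1)\Big| .\tag{6}$$

For a polynomial $F$, let $\|F\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative.

**Lemma A.2.** *Suppose that each group $j$ independently supplies $n_j$ i.i.d. signs with mean $\theta_j$. If $F\ne0$ has degree at most $n_j$ in its $j$th variable, then*

$$A\ge\frac{\inf_{H_1}F(\theta)-\sup_{H_0}F(\theta)}{2\|F\|}.$$

*Proof.* In each monomial, replace $\theta_j^i$ by the product of the first $i$ signs of group $j$. This gives an unbiased estimator $\hat F$ with $|\hat F|\le\|F\|$. Use $\Psi=\frac12+\hat F/(2\|F\|)$. $\square$

**Lemma A.3.** *In the Gaussian or bounded model, let $R_x$ be the law of a group's sample when its standardized mean $\mu\sqrt m/\sigma$ equals $x$. Then*

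$$\frac{dR_x}{dR_0}=\sum_{r\ge0}x^rg_r,\qquad\|g_r\|_{L^2(R_0)}\le\frac1{\sqrt{r!}},$$

*where the functions $g_r$ do not depend on $x$. In the bounded model, $g_r=0$ for $r>m$.*

*Proof.* In the Gaussian model the ratio is $e^{xZ-x^2/2}$, where $Z$ is the standardized sample mean. Take $g_r=\mathrm{He}_r(Z)/r!$, with $\mathrm{He}_r$ the Hermite polynomial.

For signs the ratio is $\prod_i(1+xB_i/\sqrt m)$. Products of distinct sets of signs are orthonormal under $R_0$, so $\|g_r\|^2_{L^2(R_0)}=\binom mrm^{-r}\le1/r!$. $\square$

Below, $[x]$ denotes the unit mass at $x$, and $T_n$ the Chebyshev polynomial of degree $n$.

## Appendix B: Proof of Theorem 4.1

We first recall Zolotarev's rational function. We then show that its level sets carry measures whose moments depend affinely on the level. These measures are the building blocks of the priors.

**Lemma B.1 (Zolotarev's function).** *For each $m\ge1$ there are coprime real polynomials $a,b$, nonnegative on $[-1,1]$, with $\max(\deg a,\deg b)=m$, such that $r=a/b$ satisfies*

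$$r^{-1}([0,z_m])=[\epsilon,1],\qquad r^{-1}([1,\infty])=[-1,0].$$

*The preimages are taken in the Riemann sphere.*

*Proof.* Write $\omega=\rho(z_1)$. For $\ell\in\{1,m\}$ let

$$y_\ell(t)=z_\ell\,\mathrm{sn}^2\big(K(z_\ell)(1+\ell t)\big),$$

where sn is the Jacobi function of modulus $\sqrt{z_\ell}$. Since $\rho(z_\ell)=\ell\omega$, the standard properties of sn (Akhiezer, 1990) give two facts.

- The function $y_\ell$ is even and elliptic of order two, with fundamental periods $2/\ell$ and $2i\omega$.
- It takes the values $0,z_\ell,1,\infty$ at the points $1/\ell,\ 0,\ i\omega,\ 1/\ell+i\omega$. It is real and increasing along the three segments joining these points in order.

By the first fact, $y_\ell(t)=y_\ell(t')$ exactly when $t'=\pm t$ modulo periods. Hence

$$y_\ell(t)\in[0,z_\ell]\iff\operatorname{Im}t\in2\omega\mathbb Z,\qquad y_\ell(t)\in[1,\infty]\iff\operatorname{Im}t\in\omega+2\omega\mathbb Z .$$

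The conditions on $t$ do not depend on $\ell$.

Every even elliptic function with periods $2$ and $2i\omega$ is a rational function of $y_1$. Thus $y_m=R(y_1)$, and comparing orders gives $\deg R=m$. Since $y_1$ maps onto the sphere,

$$R^{-1}([0,z_m])=[0,z_1],\qquad R^{-1}([1,\infty])=[1,\infty].$$

The segment from $0$ to $i\omega$ gives $R([z_1,1])=[z_m,1]$. As $R$ is real on an interval, it has real coefficients.

Put $r(\mu)=R\big(\frac{1-\mu}{1+\mu}\big)$ and write $r=a/b$ in lowest terms. The preimages are as stated, and $r$ maps $[-1,1]$ into $[0,\infty]$. So $a+b$ has no zero on $[-1,1]$. Choose the common sign of $a,b$ so that $a+b>0$ there. Then $a,b\ge0$ there. $\square$

Put $s=a/(a+b)=r/(1+r)$, a rational function of degree $m$. For $y\in[0,\frac{z_m}{1+z_m}]\cup[\frac12,1]$ define

$$\nu_y=\sum_{\mu:\,s(\mu)=y}\frac{[\mu]}{a(\mu)+b(\mu)},$$

where the $m$ solutions are counted with multiplicity. By Lemma B.1, $\nu_y$ is a nonzero positive measure. It is supported on $[\epsilon,1]$ when $y\le z_m/(1+z_m)$, and on $[-1,0]$ when $y\ge1/2$. Write $\nu\equiv\nu'$ if two measures have the same moments of orders $0,\dots,m$.

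**Lemma B.2.** *For all such $y$, we have $\nu_y\equiv(1-y)\nu_0+y\nu_1$.*

*Proof.* Let $f$ be a polynomial of degree at most $m$, and put $u=f/(a+b)$. For $y\in\mathbb C$ define

$$\mathcal L(y)=\sum_{\mu:\,s(\mu)=y}u(\mu),$$

summing over the $m$ solutions in the sphere, with multiplicity.

Every pole of $u$ is a pole of $s$ of at least the same order. At finite points this holds because $a$ and $a+b$ are coprime. If $u$ has a pole at infinity, then $\deg(a+b)<m$, so $\deg a=m\ge\deg f$, and it holds there too. By compactness, $|u|\le C(1+|s|)$ for some constant $C$. Thus $|\mathcal L(y)|\le mC(1+|y|)$.

The function $\mathcal L$ is continuous, because the solutions depend continuously on $y$. Away from the finitely many critical values of $s$, it is a sum over local holomorphic inverses of $s$. Hence it is entire. By Liouville's theorem it is affine, so $\mathcal L(y)=(1-y)\mathcal L(0)+y\mathcal L(1)$. $\square$

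For the rest of this appendix, write $\bar z_j=z_{m_j}$.

**If $\sum_j\bar z_j\ge1$, then $A=0$.** Choose $w_j\in[0,\bar z_j]$ with $\sum_jw_j=1$. Using the measures above with $m=m_j$, put

$$\xi_j=\nu_0,\qquad\zeta_j=\bar z_j\nu_1,\qquad U_j=(1+\bar z_j)\,\nu_{\bar z_j/(1+\bar z_j)},\qquad W_j=(w_j+\bar z_j)\,\nu_{\bar z_j/(w_j+\bar z_j)} .$$

The measures $\xi_j$ and $U_j$ are supported on $[\epsilon,1]$. The measures $\zeta_j$ and $W_j$ are supported on $[-1,0]$, the latter because $w_j\le\bar z_j$. Lemma B.2 gives

$$U_j\equiv\xi_j+\zeta_j,\qquad W_j\equiv w_j\xi_j+\zeta_j .$$

Expand $\bigotimes_j(\xi_j+\zeta_j)$. Distribute the term $\bigotimes_j\xi_j$, with weights $w_j$, among the $d$ terms that have exactly one factor $\zeta_j$. With each factor kept in its own coordinate, this gives

$$\bigotimes_j(\xi_j+\zeta_j)=\sum_j(w_j\xi_j+\zeta_j)\otimes\bigotimes_{i\ne j}\xi_i+\sum_{|S|\ge2}\ \bigotimes_{j\in S}\zeta_j\otimes\bigotimes_{i\notin S}\xi_i .$$

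Let $\Pi_1=\bigotimes_jU_j$. Let $\Pi_0$ be the right side with each $w_j\xi_j+\zeta_j$ replaced by $W_j$. Both are positive measures on mean vectors. The first is supported on $H_1$. The second is supported on $H_0$, since each of its terms has a factor supported on $[-1,0]$.

The two measures give the same integral to every polynomial of degree at most $m_j$ in each $\mu_j$. In particular they have the same positive mass, which we normalize to one. The probability of any given dataset of signs is such a polynomial. The two mixture laws therefore coincide, and Lemma A.1 gives $A=0$.

**If $\sum_j\bar z_j<1$, then $A>0$.** Take $a_j,b_j$ from Lemma B.1 with $m=m_j$. Following Beigel et al. (1995), put

$$F(\mu)=\prod_jb_j(\mu_j)-\sum_ja_j(\mu_j)\prod_{i\ne j}b_i(\mu_i).\tag{7}$$

If $\mu_j\le0$ for some $j$, then $a_j\ge b_j$ at $\mu_j$. All factors are nonnegative, so

$$F\le(b_j-a_j)\prod_{i\ne j}b_i\le0 .$$

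On $[\epsilon,1]^d$, every $b_j$ is positive and

$$F\ge\Big(1-\sum_j\bar z_j\Big)\prod_jb_j>0 .$$

By compactness, $\inf_{H_1}F>0$. Lemma A.2 gives $A>0$. $\square$

## Appendix C: Proof of Theorem 4.3

**Priors for one group.** Fix a group in $J$ and drop its index. We work with the standardized mean $x$, so the group gains at least $\epsilon$ when $x\ge\delta$. In the bounded model, assume for now that $n\le m$.

Let $D=\sqrt n/8$, so that $\delta\le D$. Put $q(x)=T_n(1-2(x-\delta)/D)$. Let $x_0<\dots<x_n$ be the points of $[\delta,\delta+D]$ at which $q(x_i)=(-1)^i$. They are at most $\sqrt n/4$, so they are admissible means.

Let $\ell_i$ be the value at $0$ of the $i$th Lagrange basis polynomial for these nodes. Then $\sum_i\ell_if(x_i)=f(0)$ whenever $\deg f\le n$. Since $0<x_0$, the sign of $\ell_i$ is $(-1)^i$. Taking $f=1$ and $f=q$ gives $\sum_i\ell_i=1$ and

$$M:=\sum_i|\ell_i|=T_n(1+2\delta/D)\le\cosh\big(2n\sqrt{\delta/D}\big).$$

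The inequality uses $T_n(\cosh y)=\cosh ny$ and $\cosh y\ge1+y^2/2$. Define probability measures

$$\pi_1=\frac2{M+1}\sum_{i\text{ even}}\ell_i[x_i],\qquad\pi_0=\frac2{M+1}\Big([0]+\sum_{i\text{ odd}}|\ell_i|\,[x_i]\Big).$$

Their moments agree up to order $n$, and $\pi_1$ is supported on $x\ge\delta$. Also

$$\pi_0(x\ne0)=\frac{M-1}{M+1}\le\tanh^2\big(n\sqrt{\delta/D}\big)\le\tanh^2\big(3n^{3/4}\delta^{1/2}\big).\tag{8}$$

By Lemma A.3 and $r!\ge(r/e)^r$, the total variation distance between the two mixtures is at most

$$\sum_{r>n}\frac{(\sqrt n/4)^r}{\sqrt{r!}}\le\sum_{r>n}\Big(\frac{\sqrt e}4\Big)^r\le2^{-n}.$$

If $n>m$ in the bounded model, run the construction with $m$ in place of $n$. This is allowed because $\delta=\epsilon\sqrt m\le\sqrt m/8$. The mixtures then coincide by Lemma A.3. The final bound in (8) still holds, since it increases with $n$.

**Combining the groups.** Let $\Pi_0$ and $\Pi_1$ be the products of these priors over $J$, with all other means fixed at $\epsilon$. Then $\Pi_1$ is supported on $H_1$. Under $\Pi_0$, the null fails only if every mean in $J$ is nonzero, and (8) bounds this probability by the stated product. Total variation is subadditive over products, so Lemma A.1 completes the proof. $\square$

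## Appendix D: Proof of Theorem 4.4

Write $\lambda=\log d$, so that $\Gamma^{3/4}\delta^{1/2}=\lambda$.

### D.1 Upper bounds on the advantage

**Part (i), when $\Gamma\ge200\lambda$.** Take $n=\lfloor\Gamma/30\rfloor$. Since $\Gamma\ge200\log2>120$, we have $n\ge\Gamma/40$. Also $\delta^2=\lambda^4/\Gamma^3\le\Gamma/200^4$, so $n\ge64\delta^2$. Finally,

$$3n^{3/4}\delta^{1/2}\le3\cdot30^{-3/4}\lambda\le\lambda/4 .$$

Theorem 4.3 and the inequality $\tanh^2y\le1-e^{-2y}$ give

$$A\le(1-d^{-1/2})^d+d\,2^{-n}\le e^{-\sqrt d}+e^{-\Gamma/100}.$$

Since $\delta^2\ge1/d$, we have $\Gamma\le\lambda^{4/3}d^{1/3}\le5\sqrt d$. Hence $A\le2e^{-\Gamma/100}$.

**Part (i), when $\Gamma<200\lambda$.** Let $s=1/50$. In the Gaussian model, $\mathbb E_{Q_j}L_j^{1+s}=e^{s(1+s)\delta^2/2}$. For signs,

$$\mathbb E_{Q_j}L_j^{1+s}=\Big((1-\epsilon^2)^{-s/2}\cosh(s\operatorname{artanh}\epsilon)\Big)^m\le\exp\Big(\frac{s(1+s)\delta^2}{2(1-\epsilon^2)}\Big).$$

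Here we used $\cosh y\le e^{y^2/2}$, and that both $-\log(1-\epsilon^2)$ and $\operatorname{artanh}^2\epsilon$ are at most $\epsilon^2/(1-\epsilon^2)$. Under our assumptions, the moment is at most $d^{0.99s}$ in both models.

The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum_jX_j|^p\le2\sum_j\mathbb E|X_j|^p$ for independent centered variables and $1\le p\le2$. Apply it to (6) with $w_j=1/d$, using $|L-1|^{1+s}\le L^{1+s}+1$. This gives

$$A\le\tfrac12\big(4d^{-s/100}\big)^{1/(1+s)}\le2d^{-1/5100}.$$

Since $\lambda>\Gamma/200$, this is at most $2e^{-c\Gamma}$.

**Part (ii).** Put $\epsilon'=\sqrt\delta$ and $n=\lfloor\rho(2\epsilon'/(1+\epsilon'))\rfloor$, so that $n\sim\log(1/\delta)/(2\pi)$. By Corollary 4.2, the construction of Appendix B applies to two groups of size $n$ with gain $\epsilon'$. It gives two priors on $[-1,1]^2$ whose moments agree up to degree $n$ in each variable.

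Multiply their coordinates by $\sqrt\delta$ and use them as priors for the standardized means of groups 1 and 2. Fix all other means at $\epsilon$. The resulting priors are supported on $H_0$ and $H_1$. In the product of the two expansions of Lemma A.3, all terms of total degree at most $n$ cancel. For small $\delta$, Lemma A.1 gives

$$A\le\sum_{r>n}(r+1)\,\delta^{r/2}\le e^{-c\log^2(1/\delta)} .$$

### D.2 Tests that attain these orders

**Lemma D.1.** *Let $n\ge\delta^2$ be an integer, with $n\le m$ in the bounded model. From a group's sample one can generate $n$ i.i.d. signs whose mean $\theta$ satisfies $\theta\le0$ if $\mu\le0$, and $\theta\ge\delta/(5\sqrt n)$ if $\mu\ge\epsilon$.*

*Proof.* In the Gaussian model, let $Z\sim N(x,1)$ be the standardized sample mean. Draw independent standard normals $G_1,\dots,G_n$, with average $\bar G$. The variables $Z/\sqrt n+G_i-\bar G$ are i.i.d. $N(x/\sqrt n,1)$. Their signs have mean $2\Phi(x/\sqrt n)-1$, and $2\Phi(y)-1\ge y/2$ on $[0,1]$.

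In the bounded model, let $r=2l+1$ be the largest odd integer at most $m/n$. Then $r\ge m/(3n)$. Take majority votes over $n$ disjoint blocks of size $r$. Their mean $\theta(\mu)$ vanishes at $0$ and has derivative

$$\theta'(\mu)=r\binom{2l}l4^{-l}(1-\mu^2)^l\ge0 .$$

We have $\binom{2l}l4^{-l}\ge(2r)^{-1/2}$. On $[0,\epsilon]$ we have $(1-\mu^2)^l\ge1-r\epsilon^2/2\ge1/2$, because $r\epsilon^2\le\delta^2/n\le1$. Thus $\theta(\epsilon)\ge\epsilon\sqrt{r/8}\ge\delta/\sqrt{24n}$. $\square$

**Part (i).** Take $n=\lceil13\Gamma\rceil$. From $\delta^2\le1.9\lambda$ we get $\lambda\le1.25\Gamma$ and $\delta^2\le n$. In the bounded model, $m\ge7\lambda/\sqrt\epsilon$ gives $\Gamma^3\le m^3/7^4\le(m/13)^3$, so $n\le m$. Lemma D.1 therefore applies.

Put $\tau=\delta/(5\sqrt n)\le1/5$ and $q_i(\theta)=T_i(1+\tau-\theta)$. The Chebyshev recurrence gives $\|q_{i+1}\|\le4.4\|q_i\|+\|q_{i-1}\|$, so $\|q_n\|\le5^n$ by induction.

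We have $q_n\le1$ on $[\tau,1]$ and $q_n\ge-1$ on $[-1,1]$. Moreover $\cosh\sqrt\tau\le1+\tau$ and $n\sqrt\tau\ge13^{3/4}\lambda/\sqrt5\ge3\lambda$. So for $\theta\le0$,

$$q_n(\theta)\ge\cosh(n\sqrt\tau)\ge d^3/2\ge2d .$$

Thus $F=-\sum_jq_n(\theta_j)$ is at least $-d$ under $H_1$, and at most $-2d+(d-1)=-d-1$ under $H_0$. Lemma A.2 gives

$$A\ge\frac1{2d\,5^n}\ge\frac1{10}e^{-(1.25+13\log5)\Gamma}\ge\frac1{10}e^{-23\Gamma}.$$

**Part (ii).** Let $\tau=\delta^2$, $l=\lceil\log_2(1/\tau)\rceil$ and $p=\lceil\log_9(2d)\rceil$. Following Newman (1964), put

$$b(\theta)=\prod_{i=0}^l(2^{-i}+\theta)^{2p},\qquad a(\theta)=b(-\theta).$$

These nonnegative polynomials have degree $n=2p(l+1)=O_d(\log(1/\delta))$ and norm at most $2^n$. For small $\delta$, Lemma D.1 applies and $\delta/(5\sqrt n)\ge\tau$.

For $\theta\le0$ we have $a\ge b$. For $\theta\in[\tau,1]$, each ratio $|2^{-i}-\theta|/(2^{-i}+\theta)$ is at most one, and at least one of them is at most $1/3$. So $a/b\le9^{-p}\le1/(2d)$ there, and also $b\ge\tau^n$.

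Form $F$ as in (7), with $a_j=a$ and $b_j=b$. Then $F\le0$ under $H_0$, $F\ge\tau^{nd}/2$ under $H_1$, and $\|F\|\le(d+1)2^{nd}$. Lemma A.2 gives

$$A\ge\frac{(\tau/2)^{nd}}{4(d+1)}\ge e^{-C_d\log^2(1/\delta)}.\qquad\square$$

## Appendix E: Proof of Theorem 4.5

**Upper bound in (2).** Given level-$\alpha$ tests $\phi_j$ for the individual groups, use $\Psi=\prod_j\phi_j$. Under $H_0$ some group $j$ has $\mu_j\le0$, so $\mathbb E\Psi\le\mathbb E\phi_j\le\alpha$. Also $1-\Psi\le\sum_j(1-\phi_j)$. Optimizing over the $\phi_j$ and $\alpha$ gives $2P_e^*\le\Lambda$.

**Lower bound in (2).** Let $\mathcal C$ be the set of tuples of measures $(w_jP_j,Q_j)_{j\le d}$ of the following form. The vector $w$ is a probability vector, $P_j$ is a finite mixture of laws of the $j$th sample with $\mu_j\le0$, and $Q_j$ is a finite mixture of such laws with $\mu_j\ge\epsilon$. This set is convex, and

$$\Lambda=\inf_{\phi_1,\dots,\phi_d}\ \sup_{\mathcal C}\ \sum_j\Big(w_j\mathbb E_{P_j}\phi_j+\mathbb E_{Q_j}(1-\phi_j)\Big).$$

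By domination, the tests form a convex, weak-* compact subset of a product of $L^\infty$ spaces. The objective is affine and continuous in each argument, with $\mathcal C$ carrying the $L^1$ norm. Sion's minimax theorem (1958) therefore lets us exchange the infimum and the supremum. Minimizing over each $\phi_j$ gives

$$\Lambda=\sup_{\mathcal C}\sum_jx_j,\qquad x_j=\mathbb E_{Q_j}\min(1,w_jL_j).$$

Here $L_j$ is the ratio of the densities of $P_j$ and $Q_j$, which is defined $Q_j$-almost surely.

Fix a tuple in $\mathcal C$ and form $P,Q$ as in (5). They are mixtures over $H_0$ and $H_1$, so

$$2P_e^*\ge\int\min(dP,dQ)=\mathbb E_Q\min\Big(1,\sum_jw_jL_j\Big).$$

For $u_j\ge0$ we have $\min(1,\sum_ju_j)\ge1-\prod_j(1-\min(1,u_j))$. The $L_j$ are independent under $Q$. With the AM–GM inequality, this gives

$$2P_e^*\ge1-\prod_j(1-x_j)\ge1-\Big(1-\frac1d\sum_jx_j\Big)^d .$$

Taking the supremum over $\mathcal C$ proves the bound.

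**Both bounds are attained.** Fix $x\in(0,1)$. Let $m_j=1$ and $\mathcal M_j=\{p,q\}$ for all $j$.

For the lower bound, take

$$p=x[0]+(1-x)[-\epsilon],\qquad q=\tfrac xd[0]+\big(1-\tfrac xd\big)[2\epsilon].$$

Then $\beta_j(\alpha)=(x-\alpha)_+/d$, so $\Lambda=x$. Rejecting when all observations equal $2\epsilon$ has error $\frac12(1-(1-x/d)^d)$.

For the upper bound, take

$$p=x[\epsilon]+(1-x)\big[-\tfrac{\epsilon x}{1-x}\big],\qquad q=[\epsilon].$$

Then $\beta_j(\alpha)=(1-\alpha/x)_+$, so $\Lambda=x$. A test with $\Psi(\epsilon,\dots,\epsilon)=t$ has error at least $\frac12(xt+1-t)\ge x/2$.

**Proof of (3).** By (6), Cauchy–Schwarz and independence, $A\le\frac12(\sum_jw_j^2\chi_j^2)^{1/2}$. Uniform weights give (1). The minimizing weights $w_j\propto1/\chi_j^2$ give (3). $\square$

## Appendix F: Proof of Corollary 4.6

We estimate the single-group errors by the tilting method of Shannon, Gallager and Berlekamp (1967), and then apply (2).

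Let $h=\epsilon/\sigma$ and $\delta=h\sqrt m$. Let $p,q$ be the densities of one benefit with means $0$ and $\epsilon$. Put $\ell=\log(q/p)$ and $S=\sum_{i\le m}\ell(B_i)$. In all three models, $\ell$ is nondecreasing and the laws increase stochastically with the mean. So a test that rejects for large $S$ has its worst errors at $p$ and $q$.

Let $\kappa(t)=\log\mathbb E_pe^{t\ell}$. Then $\kappa(0)=\kappa(1)=0$, and $\kappa''(t)$ is the variance of $\ell$ under the tilted law. Uniformly on $[0,1]$, we have $\kappa''(t)=h^2(1+o(1))$. This is exact for Gaussians. In the other two models it holds because $\ell/h$ is bounded and converges in law under $p$ to a uniform sign, while the tilting factor tends uniformly to one. Hence

$$\kappa(t)=h^2\big(\tfrac12t(t-1)+o(1)\big),\qquad\kappa'(t)=h^2\big(t-\tfrac12+o(1)\big).$$

Put $D=\sqrt{2\log(1/v)}+\sqrt{2\log(d/v)}$, which tends to infinity. We must show $h\sqrt{m^*}\sim D$. By passing to subsequences, we may assume $\sqrt{2\log(1/v)}/D\to t_0\in[0,\frac12]$. Then

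$$v=e^{-D^2(t_0^2/2+o(1))},\qquad v/d=e^{-D^2((1-t_0)^2/2+o(1))}.$$

Fix $\eta\in(0,1)$.

**Sufficiency.** Choose $m$ with $\delta\sim(1+\eta)D$, and let $t=(t_0+\eta/2)/(1+\eta)$. By Chernoff's bound, the test that rejects when $S\ge m\kappa'(t)$ has Type I and Type II errors at most

$$e^{-\delta^2(t^2/2+o(1))}\qquad\text{and}\qquad e^{-\delta^2((1-t)^2/2+o(1))}.$$

We have $\delta t\sim(t_0+\eta/2)D$ and $\delta(1-t)\sim(1-t_0+\eta/2)D$. The two errors are therefore eventually at most $v$ and $v/d$. Then $\Lambda\le2v$, and (2) gives $P_e^*\le v$.

**Necessity.** Choose $m$ with $\delta\sim(1-\eta)D$, and suppose that $P_e^*\le v$ along a subsequence. By (2), $\Lambda\le-\log(1-2v)<3v$. So some single-group test has Type I error at most $3v$ and Type II error at most $3v/d$.

Consider the tilted law with density $e^{t_0S-m\kappa(t_0)}$ relative to $p^{\otimes m}$. Under it, Chebyshev's inequality gives $|S-m\kappa'(t_0)|\le\delta^{3/2}$ with probability $1-o(1)$. On this event, its densities relative to $p^{\otimes m}$ and $q^{\otimes m}$ are

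$$e^{\delta^2(t_0^2/2+o(1))}\qquad\text{and}\qquad e^{\delta^2((1-t_0)^2/2+o(1))}.$$

The tilted probability of not rejecting is thus at most $o(1)+(3v/d)\,e^{\delta^2((1-t_0)^2/2+o(1))}$, which tends to zero. If $t_0>0$, the tilted probability of rejecting tends to zero in the same way. If $t_0=0$, the tilted law is $p^{\otimes m}$, so that probability is at most $3v\le3/4$. In both cases the two probabilities eventually sum to less than one, a contradiction.

Since $P_e^*$ is nonincreasing in $m$ and $\eta$ is arbitrary, $h\sqrt{m^*}\sim D$. $\square$
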